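# Dynamic Open-Set Domain Adaptation with Near-Optimal Reuse of Unlabeled History

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic open-set domain adaptation transfers a classifier from a labeled source task to a sequence of unlabeled target tasks in which new unknown classes keep arriving. The error bound of Wu and He (KDD 2022) estimates the open-set risk from the newest task alone. With $m$ examples per task and a hypothesis class of dimension $d$, it therefore pays $\sqrt{d/m}$ however long the history is. Bounds for drifting distributions do no better when the arriving classes are large. We show that the history can be reused despite such arrivals, and without its labels. In our bound, $d$ is divided by the number of examples in a whole window of tasks. A novel class of any mass, separated from the shared classes by a set from a family of dimension $r$, costs only $\tilde O(r/M)$, where $M$ counts the examples seen since it arrived. With one such arrival at each of $N$ steps and no other drift, $\sqrt{d/m}$ becomes $\tilde O(\sqrt{d/(Nm)}+r/m)$. The bound is attained by an algorithm, `TrimAdapter`, that is given the class priors but not the arrival times, the separating sets or the drift. Lower bounds show that the rate is minimax optimal up to logarithmic factors.

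## KEYWORDS

Domain Adaptation, Open-Set Targets, Distribution Drift, Minimax Rates

## 1 INTRODUCTION

Domain adaptation trains a predictor on a labeled source task and deploys it on a related target task [3]. In its open-set form, the target contains classes that the source lacks, and the predictor should label them "unknown" [8]. Wu and He [20] introduced the dynamic version, where the target evolves and further unknown classes may arrive at any time. A wildlife camera is a typical case: it yields a small unlabeled batch every day, and species that were never annotated keep showing up. Their main result [20, Theorem 4.4] bounds the error on the newest task by historical classification errors, an open-set divergence and a positive-unlabeled (PU) risk.

However, that bound leaves most of the data unused. Historical tasks enter only through their labeled shared-class part, which the learner does not observe. The PU risk is estimated from the newest batch, so the guarantee is vacuous in the worst case once that batch is smaller than the dimension of the hypothesis class. Simply pooling the batches does not help, because one large novel class puts every earlier task at constant distance from the newest one.

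This paper exploits the fact that a change occurring away from the shared classes is cheap to repair. It suffices to reject more points, and suitable points can be learned at a fast rate. We therefore learn the classifier on a large amount of old data and carry it to the present through a sequence of repairs. Our contributions are the following.

- **Divergence:** We define a divergence between consecutive targets that ignores all changes inside a chosen set and charges only for the shared-class mass of that set.
- **Upper bound:** We strengthen the bound of [20] so that it pools unlabeled history across arrivals of any size (Theorem 4.3). No realizability or noise condition is assumed.
- **Algorithm:** `TrimAdapter` attains this bound for the best window and the best sets, without knowing them.
- **Lower bounds:** The rate is optimal up to logarithms (Theorem 4.5). It is out of reach for learners that discard the unlabeled history or return a member of the hypothesis class (Theorem 4.6).

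Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the bounds, Section 5 gives the algorithm and Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

We review bounds for open-set adaptation and for drift, and then the techniques on which we build.

### 2.1 Open-Set Domain Adaptation

Fang et al. [8] bounded the static target error by the source error, a discrepancy and an open-set difference. The last term comes from the same risk decomposition that is used in PU learning [6] and in learning with augmented classes [21]. Later static analyses treat label shift [9, 18] and universal adaptation [13]. These results use one target sample. Qian et al. [17] study a stream with a new class under label shift, where the class-conditional distributions of the known classes stay fixed. The closest result to ours is that of Wu and He [20], recalled in Section 3.2.

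### 2.2 Learning under Drift

With labeled data, the optimal error under drift balances the sampling error of a window against the drift inside it [2, 16]. Mazzetto and Upfal [15] attain this balance without knowing the drift. Up to an iterated logarithm, their excess error is of order $\min_l(\sqrt{d/l}+\Delta_l)$. Here $\Delta_l$ is the largest discrepancy between the current distribution and those of the last $l$ examples. If the latest arrival causes a constant discrepancy, this bound is of order at least $\min\{1,\sqrt{d/m}\}$. Related forms of data reuse appear in nonstationary weighted risk minimization [5], supervised outlier transfer [11], and nonparametric transfer that consults the source only where the target is ambiguous [7]. To our knowledge, none of these gives a fast rate for abrupt arrivals together with a pooled rate for the rest of an agnostic problem.

### 2.3 Fast Rates and Adaptation

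Combining two predictors to obtain a fast rate is the idea of Audibert's star algorithm [1]. Bousquet and Zhivotovskiy [4] brought it to classification with abstention, and our repair step is a one-sided variant of it. Goldwasser et al. [10] used greedy unions of rejection regions. Our window selection follows the principle of Lepski [12], with doubling windows as in [15]. The new element is the chain of repairs across time scales and the bound that it yields.

## 3 PRELIMINARIES

This section fixes the notation and recalls the bound that we improve.

### 3.1 Notation

The labels are $\mathcal Y=\{1,\dots,C,u\}$, where $u=C+1$ means "unknown". Time $0$ is the source, times $1,\dots,N$ are the historical targets, and $T=N+1$ is the newest target. Task $j$ has distribution $\mathbb P^{t_j}$ on $\mathcal X\times\mathcal Y$. We write

$$\lambda_j=\mathbb P^{t_j}(y\le C)>0,\qquad K_j=\mathbb P^{t_j}(\,\cdot\mid y\le C),\qquad V_j=\mathbb P^{t_j}_X/\lambda_j,\qquad \lambda=\lambda_T .$$

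Thus $V_j$ is the feature marginal, scaled so that the shared classes have mass one. Its unknown part is the measure $O_j=V_j-K_{j,X}$. We abbreviate $\mu[\phi]=\int\phi\,d\mu$ and $K_j(S)=K_j(S\times\mathcal Y)$.

The loss $\mathcal L$ takes values in $[0,1]$ and satisfies $\mathcal L(y,y)=0$. For a classifier $f$, let $\epsilon(f)$ be its expected loss under $\mathbb P^{t_T}$ and $\epsilon_j(f)$ its expected loss under $K_j$. Put

$$\ell_f(x)=\mathcal L(f(x),u),\qquad g_f(x,y)=\mathcal L(f(x),y)-\ell_f(x).$$

We use a hypothesis class $\mathcal H$ and a family $\mathcal G\ni\emptyset$ of subsets of $\mathcal X$, such as balls. On any $l$ points, they have at most $(el)^d$ and $(el)^r$ distinct restrictions, respectively, with $d,r\ge1$. For binary classes one may take the VC dimensions. Let $\mathcal G_k$ consist of the unions of $k$ members of $\mathcal G$, with $\mathcal G_0=\{\emptyset\}$, and let $k(S)$ be the least $k$ with $S\in\mathcal G_k$. We adopt the usual measurability conventions.

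### 3.2 Problem Definition

For $1\le j\le T$, the learner receives $\lambda_j$ and $m_j\ge2$ unlabeled examples from task $j$. We take $m_j$ even, dropping an example if necessary. The number of examples seen from time $j$ onward is

$$M_j=m_j+\dots+m_T .$$

As in [20], fix weights $\alpha_0,\dots,\alpha_N\ge0$ that sum to one. Whenever $\alpha_j>0$, the learner also receives $n_j\ge1$ labeled examples from $K_j$. Let $K=\sum_j\alpha_jK_j$, let $\hat K$ be the same mixture of the empirical measures, and let $n=\min_{\alpha_j>0}n_j/\alpha_j$. The main case is $\alpha_0=1$, in which **no target label is used**. All examples are independent, and $s$ is their total number. The goal is a classifier with small $\epsilon(f)$.

Define

$$\Delta_{PU}(f)=\mathbb P^{t_T}_X[\ell_f]-\lambda K[\ell_f],\qquad B(f)=\lambda\sum_{j=0}^N\alpha_j\epsilon_j(f)+\Delta_{PU}(f).$$

With the constants from its proof, Theorem 4.4 of [20] states that for $h\in\mathcal H$,

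$$\epsilon(h)\le B(h)+\lambda\Big(4\sum_{j=0}^N\alpha_j\,d_{\mathcal{OS}}(K_j,\mathbb P^{t_T})+1\Big).\tag{1}$$

Here $d_{\mathcal{OS}}=d_{\mathcal C}-\frac14d_{\mathcal H\Delta\mathcal H}$. The first part measures the shift of the shared classes, and $d_{\mathcal H\Delta\mathcal H}\le1$ measures their separation from the unknown class. The empirical version [20, Corollary 4.5] adds a complexity term of worst-case order at least $\sqrt{d/m_T}$, for $m_T\ge d$.

### 3.3 Challenges

Two obstacles prevent a direct use of the history. (1) **Abrupt arrivals:** consecutive marginals can be far apart at every step, even when the shared classes do not move. (2) **Unidentified regions:** the learner is not told where a change took place. A change of size well below $\sqrt{r/m_T}$ cannot be estimated from one batch, yet it can be far larger than the error $r/m_T$ that we aim for. Our analysis therefore never relies on recovering the changed regions.

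## 4 GENERALIZATION ERROR BOUNDS

We first define the divergence, then record the PU form of the error, and finally state the upper and lower bounds.

### 4.1 Trimmed Divergence

To *trim* $f$ on $S\subseteq\mathcal X$ is to replace it by the classifier $f^S$ that equals $u$ on $S$ and $f$ elsewhere. Fix an integer budget $\bar k\ge0$ and let

$$\mathcal F=\{h^S:\ h\in\mathcal H,\ k(S)\le2\bar k\log_2M_1\}.$$

For $\bar k=0$ this class is $\mathcal H$.

**Definition 4.1. (Trimmed divergence)** For $1\le j\le N$ and $S\subseteq\mathcal X$, let

$$D_j(S)=\sup_{f\in\mathcal F}\big|(V_{j+1}-V_j)[\ell_f\mathbf 1_{S^c}]\big|+8K(S).$$

The shift of the shared classes is $\Gamma=\sup_{f\in\mathcal F}|(K_T-K)[g_f]|$.

**Remark.** *$D_j(\emptyset)$ is an ordinary discrepancy between unlabeled distributions. In general,*

$$D_j(S)\le\sup_{f\in\mathcal F}\big|(K_{j+1}-K_j)[\ell_f\mathbf 1_{S^c}]\big|+|O_{j+1}-O_j|(S^c)+8K(S).$$

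*Inside $S$, unknown classes may appear, vanish or move at no cost. Unknown classes that do not change cancel out, even if they overlap the shared ones. The scaling by $\lambda_j$ removes the dilution that a new class causes in the rest of the population.*

### 4.2 PU Form of the Target Error

The following lemma is the standard PU decomposition [6, 8, 20], together with the effect of trimming.

**Lemma 4.2.** *Every classifier $f$ satisfies $\epsilon(f)=\lambda(V_T[\ell_f]+K_T[g_f])$ and $B(f)=\lambda(V_T[\ell_f]+K[g_f])$. Hence $|\epsilon(f)-B(f)|\le\lambda\Gamma$ for $f\in\mathcal F$. Moreover, $\ell_{f^S}=\ell_f\mathbf 1_{S^c}$ and $g_{f^S}\le g_f+2\cdot\mathbf 1_S$.*

**Remark.** *The proof in [20] uses $d_{\mathcal C}$ to bound the shifts of both $\mathcal L(h(x),y)$ and $\ell_h$. With that reading and $\bar k=0$,*

$$\Gamma\le2\sum_j\alpha_jd_{\mathcal C}(K_j,K_T)\le4\sum_j\alpha_jd_{\mathcal{OS}}(K_j,\mathbb P^{t_T})+1 .$$

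*So Lemma 4.2 already implies (1), and the separation term in (1) can at best cancel the additive constant. In the next theorem, separation improves the rate.*

### 4.3 Error Bounds

For $\delta\in(0,1)$, let $\Lambda=\ln(6s/\delta)$. Let $b_t=\lambda/\min_{t\le j\le T}\lambda_j$, which equals $1$ if the proportion of unknown examples never decreases.

**Theorem 4.3. (Upper Bound)** *With probability at least $1-\delta$, the output $\hat f$ of `TrimAdapter` satisfies the following. For every $h\in\mathcal H$, every $t\in\{1,\dots,T\}$ and all sets $S_t,\dots,S_N$ with $\sum_jk(S_j)\le\bar k$,*

$$\epsilon(\hat f)\le\lambda\Big(\sum_{j=0}^N\alpha_j\epsilon_j(h)+\Gamma+3\sum_{j=t}^ND_j(S_j)\Big)+\Delta_{PU}(h)-\mathbb P_X^{t_T}[\ell_h\mathbf 1_S]+R,\tag{2}$$

*where $S=S_t\cup\dots\cup S_N$ and, for a universal constant $c_0$,*

$$R=c_0b_t\left(\sqrt{\frac{d\Lambda}{\min\{n,M_t\}}}+\sum_{j=t}^N\frac{k(S_j)\,r\Lambda}{\min\{n,M_{j+1}\}}\right).$$

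**Remark.** *(1) The theorem assumes nothing about how the target evolves, since $t$ and the sets $S_j$ are free parameters of the analysis. (2) For $\bar k=0$ and $t=T$, it attains the minimum of (1) over $\mathcal H$, with the smaller shift term $\Gamma$ and a single-batch sampling error. (3) For $t<T$, the dimension $d$ is paid once over the whole window, and each arrival is paid at a fast rate over the examples that follow it. (4) The negative term removes all errors that $h$ makes on unknown examples in $S$, so $\mathcal H$ need not be able to represent the novel classes.*

The next corollary expresses the result as an excess error. For numbers $\kappa_j\ge0$ and integers $k_j\ge0$, put

$$\mathcal E=\sqrt{\frac dn}+\min_{1\le t\le T}\left\{\sqrt{\frac d{M_t}}+\sum_{j=t}^N\Big(\kappa_j+\frac{k_jr}{M_{j+1}}\Big)\right\}.$$

**Corollary 4.4.** *Suppose that $\sum_jk_j\le\bar k$ and that, for each $j$, some $S_j\in\mathcal G_{k_j}$ has $D_j(S_j)\le\kappa_j$. With probability at least $1-\delta$,*

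$$\epsilon(\hat f)-\inf_{h\in\mathcal H}\epsilon(h)\le2\lambda\Gamma+c_0b_1\Lambda\,\mathcal E .$$

*In particular, if $m_j=m$, $k_j=1$ and $\kappa_j=\kappa$ for all $j$, then*

$$\mathcal E=O\left(\sqrt{\frac dn}+\min\left\{\sqrt{\frac dm},\ \ \sqrt{\frac d{Tm}}+\Big(\frac{d\kappa}m\Big)^{1/3}+\frac{r\ln(eT)}m\right\}\right).\tag{3}$$

**Remark.** *The terms $\sqrt{d/(Tm)}+(d\kappa/m)^{1/3}$ form the classical rate for slow drift [2, 15, 16]. Allowing an arbitrarily large separated arrival at every step adds only $\tilde O(r/m)$ to it. Given a large source sample, a long history and small $\kappa$, a sampling error of $\varepsilon$ thus requires $\tilde O(r/\varepsilon)$ examples per time stamp. The bounds of [15, 20] require order $d/\varepsilon^2$ in the same situation.*

For the lower bounds, take $\mathcal X=[0,1]$, the 0–1 loss and $\alpha_0=1$. Let $\mathcal H$ consist of the classifiers that output $u$ on at most $d$ points and $1$ elsewhere. Let $\mathcal G$ consist of the sets of at most $r$ points. A learner may be randomized and may return any classifier, unless we say otherwise.

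**Theorem 4.5. (Lower Bound)** *Fix $n$, $(m_j)$, $\gamma\ge0$, $(\kappa_j)$ and $(k_j)$ with $r\sum_jk_j\le d$. For every learner there is a problem with all $\lambda_j\ge1/2$, with $\Gamma\le\gamma$, and with $D_j(S_j)\le\kappa_j$ for some $S_j\in\mathcal G_{k_j}$, on which*

$$\mathbb E\,\epsilon(\hat f)-\inf_{h\in\mathcal H}\epsilon(h)\ge c_1\min\{1,\gamma+\mathcal E\}.$$

*Here $c_1>0$ is universal, and the statement holds for every $\bar k$.*

**Remark.** *This matches Corollary 4.4 up to logarithms for arbitrary batch sizes, drifts and arrival times, subject to $r\sum_jk_j\le d$. The rate (3) is optimal up to logarithms whenever $r\le d$. To see this, keep only the last arrival, which changes $\mathcal E$ by a factor of at most $\ln(eT)$.*

Theorem 4.3 departs from (1) in three ways: it uses unlabeled history, its output is trimmed, and it measures $\Gamma$ on trimmed classifiers. Each of these is needed.

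**Theorem 4.6.** *Let $N\ge1$. In each case below, the worst-case expected excess error is at least $\frac1{64}\min\{1,\sqrt{d/m_T}\}$, however large $n$ and the history are. This holds even if $D_j(\emptyset)=0$ for $j<N$ and $D_N(S)=0$ for some $S\in\mathcal G$.*

*(a) $\Gamma=0$, and the learner ignores the unlabeled historical batches. It may know every $K_j$ and see the labels of the newest batch.*

*(b) $\Gamma=0$, $r=2d$, and the learner returns a member of $\mathcal H$.*

*(c) The learner is unrestricted, but the shift is only required to satisfy $\sup_{h\in\mathcal H}|(K_T-K)[g_h]|=0$. This case uses a different pair $(\mathcal H,\mathcal G)$, with dimensions $d$ and $1$.*

## 5 PROPOSED ALGORITHM

We now describe `TrimAdapter` and the property that drives its analysis.

### 5.1 `TrimAdapter`

**Blocks:** Pair up the unlabeled examples within each time stamp, and list the pairs from newest to oldest. Block $i$ consists of positions $2^i,\dots,2^{i+1}-1$. Let $0,\dots,I$ index the complete blocks, so that $I+1\le\log_2M_1$.

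Let $\nu_i$ be the sum of $\lambda_j$ over the pairs of block $i$, where $j$ is the time stamp of the pair. Placing mass $1/\nu_i$ on each first member gives a training measure $\hat W_i$. The second members give a validation measure $\hat W_i'$ in the same way. Their common expectation $W_i$ is a convex combination of the $V_j$ that occur in the block, and $W_0=V_T$.

**Prices:** Set

$$\eta=\frac{10r\Lambda}n,\qquad\tau_i=\frac{15r\Lambda}{\nu_i},\qquad\sigma_i=\frac{2\sqrt{2^id\Lambda}}{\nu_i},$$

$$p(S)=\tfrac43\hat K(S)+\eta\,k(S),\qquad q_i(S)=p(S)+2\tau_i\,k(S).$$

The price $p(S)$ is an upper confidence bound on $K(S)$.

**Candidates:** A candidate $z=(f,v)$ consists of a classifier and a number $v$ that tracks an upper estimate of $K[g_f]$. Its true and validation scores on block $i$ are

$$J_i(z)=W_i[\ell_f]+v,\qquad\hat J_i(z)=\hat W_i'[\ell_f]+v .$$

**Trimming:** The operation $\mathrm{Trim}_i(f,v)$ makes two greedy choices,

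$$G_1\in\arg\max_{G\in\mathcal G_{\bar k}}\big\{\hat W_i[\ell_f\mathbf 1_G]-3q_i(G)\big\},\qquad G_2\in\arg\max_{G\in\mathcal G_{\bar k}}\big\{\hat W_i[\ell_f\mathbf 1_{G\setminus G_1}]-3q_i(G)\big\},$$

and returns $\big(f^{G_1\cup G_2},\ v+2p(G_1)+2p(G_2)\big)$. All objectives in this section take finitely many values, so their optima exist. Ties are broken by a fixed rule that depends only on the set of optimizers.

**Algorithm 1** `TrimAdapter`

1. **Input:** the samples, the priors $\lambda_j$, the classes $\mathcal H,\mathcal G$, and $d,r,\bar k,\delta$.
2. **For** $i=I,I-1,\dots,0$:
   - Let $z^{\rm new}$ minimize $\hat J_i$ over the candidates $\mathrm{Trim}_i(h,\hat K[g_h])$, $h\in\mathcal H$.
   - If $i=I$, set $z_i=z^{\rm new}$.
   - If $i<I$, let $z^{\rm old}=\mathrm{Trim}_i(z_{i+1})$. Set $z_i=z^{\rm new}$ if $\hat J_i(z^{\rm new})<\hat J_i(z^{\rm old})-2\sigma_i$, and $z_i=z^{\rm old}$ otherwise.
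3. **Output:** the classifier $\hat f$ of $z_0$.

### 5.2 Discussion

**Fast repair:** The two greedy choices compete with every set $S$, at twice its cost $2p(S)$ and with no square-root term.

**Lemma 5.1.** *Let $(f,v)$ be independent of block $i$. With probability at least $1-3e^{-\Lambda}$, for all $S\in\mathcal G_{\bar k}$,*

$$J_i(\mathrm{Trim}_i(f,v))\le W_i[\ell_{f^S}]+v+4p(S)+10\tau_i\,k(S).$$

The complexity of $f$ does not appear. A small recent block thus pays only for the arrivals near it, and never again for what was learned earlier.

**Choice of window:** With high probability, the old candidate is replaced only by a better one. The validation error $\sigma_i$ is therefore paid at a single block, which the analysis is free to choose.

**Limitations:** The result is statistical. We do not claim that the searches over $\mathcal H$ and $\mathcal G_{\bar k}$ are efficient, and the constants are not optimized. As in (1), the newest prior must be known. The historical priors may be replaced by guesses in $(0,1]$, in which case Theorem 4.3 holds with $V_j$ and $b_t$ defined from the guesses.

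## 6 CONCLUSION

Large novel classes need not make the history of an open-set target obsolete. When they are separated from the shared classes, the classifier can be learned from a long unlabeled window, and the cost of each arrival is inversely proportional to the amount of data that follows it. The resulting bound strengthens that of Wu and He and is optimal up to logarithmic factors. Removing these factors and finding an efficient implementation remain open.

## REFERENCES

[1] Jean-Yves Audibert. 2007. Progressive mixture rules are deviation suboptimal. In *NeurIPS*.

[2] Rakesh D. Barve and Philip M. Long. 1997. On the complexity of learning from drifting distributions. *Information and Computation* 138, 2.

[3] Shai Ben-David, John Blitzer, Koby Crammer, Alex Kulesza, Fernando Pereira, and Jennifer Wortman Vaughan. 2010. A theory of learning from different domains. *Machine Learning* 79.

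[4] Olivier Bousquet and Nikita Zhivotovskiy. 2021. Fast classification rates without standard margin assumptions. *Information and Inference*. arXiv:1910.12756.

[5] Tobias Brock and Thomas Nagler. 2026. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

[6] Marthinus C. du Plessis, Gang Niu, and Masashi Sugiyama. 2014. Analysis of learning from positive and unlabeled data. In *NeurIPS*.

[7] Jianqing Fan, Cheng Gao, and Jason M. Klusowski. 2023. Robust transfer learning with unreliable source data. arXiv preprint.

[8] Zhen Fang, Jie Lu, Feng Liu, Junyu Xuan, and Guangquan Zhang. 2020. Open set domain adaptation: Theoretical bound and algorithm. *TNNLS*. arXiv:1907.08375.

[9] Saurabh Garg, Sivaraman Balakrishnan, and Zachary C. Lipton. 2022. Domain adaptation under open set label shift. In *NeurIPS*.

[10] Shafi Goldwasser, Adam Tauman Kalai, Yael Tauman Kalai, and Omar Montasser. 2020. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In *NeurIPS*.

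[11] Mohammadreza M. Kalan and Samory Kpotufe. 2023. Tight rates in supervised outlier transfer learning. arXiv:2310.04686.

[12] Oleg V. Lepski. 1991. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 3.

[13] Shizhe Li, Hongshan Pu, Mengying Xie, Yi Xiang, and Xiaowei Yang. 2026. Joint distribution alignment for universal domain adaptation. arXiv:2608.24429.

[14] Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

[15] Alessio Mazzetto and Eli Upfal. 2023. An adaptive algorithm for learning with unknown distribution drift. In *NeurIPS*. arXiv:2305.02252.

[16] Mehryar Mohri and Andrés Muñoz Medina. 2012. New analysis and algorithm for learning with drifting distributions. In *ALT*.

[17] Yu-Yang Qian, Yong Bai, Zhen-Yu Zhang, Peng Zhao, and Zhi-Hua Zhou. 2023. Handling new class in online label shift. In *ICDM*.

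[18] Chuan-Xian Ren, Cheng-Jun Guo, and Hong Yan. 2026. Locality-aware private class identification for domain adaptation with extreme label shift. arXiv:2605.05567.

[19] Alexandre B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[20] Jun Wu and Jingrui He. 2022. Domain adaptation with dynamic open-set targets. In *KDD*.

[21] Yu-Jie Zhang, Peng Zhao, and Zhi-Hua Zhou. 2019. An unbiased risk estimator for learning with augmented classes. arXiv:1910.09388.

## A APPENDIX

### A.1 Proof of Lemma 4.2

*Proof.* The shared classes contribute $\lambda\epsilon_T(f)$ to $\epsilon(f)$. The unknown class contributes $\mathbb P_X^{t_T}[\ell_f]-\lambda K_T[\ell_f]$. Their sum is $\lambda(V_T[\ell_f]+K_T[g_f])$. The formula for $B(f)$ is a rearrangement of its definition, so $\epsilon(f)-B(f)=\lambda(K_T-K)[g_f]$. The last two claims hold because $\mathcal L(u,u)=0$ and because $g_f$ and $g_{f^S}$ take values in $[-1,1]$ and agree outside $S$. □

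### A.2 A Deviation Lemma

We need the Vapnik–Chervonenkis inequalities for weighted samples that are not identically distributed. We include the short proof by offset symmetrization (cf. [14]).

**Lemma A.1.** *Let $Z_1,\dots,Z_l$ be independent and let $w_1,\dots,w_l\ge0$. Let $\Phi$ be a class of functions with at most $\Pi$ restrictions to any $2l$ points. Put $\hat\mu(\phi)=\sum_iw_i\phi(Z_i)$ and $\mu(\phi)=\mathbb E\hat\mu(\phi)$. For $x>0$, each statement below holds for all $\phi\in\Phi$ with probability at least $1-2\Pi e^{-x}$.*

*(i) If all $w_i\le1$ and the functions take values in $[0,1]$, then $\mu(\phi)\le\frac43\hat\mu(\phi)+5x$ and $\hat\mu(\phi)\le\frac43\mu(\phi)+5x$.*

*(ii) If the functions take values in an interval of length $\beta$, then $|\hat\mu(\phi)-\mu(\phi)|\le\beta\sqrt{2x\sum_iw_i^2}$.*

*Proof.* Take independent copies $Z_i'$ and independent uniform signs $\xi_i$. Write $y_i=w_i\phi(Z_i)$ and $y_i'=w_i\phi(Z_i')$.

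For (i), note that $y_i'-\frac43y_i=\frac76(y_i'-y_i)-\frac16(y_i'+y_i)$. Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$ give

$$\mathbb E\,e^{\frac15\sup_\phi(\mu-\frac43\hat\mu)}\le\mathbb E\sup_\phi\prod_i\exp\Big(\tfrac7{30}\xi_i(y_i'-y_i)-\tfrac1{30}(y_i'+y_i)\Big).$$

Given both samples, bound the supremum by a sum of at most $\Pi$ terms. Each factor has expectation at most $\exp\big(\frac{49}{1800}(y_i'-y_i)^2-\frac1{30}(y_i'+y_i)\big)$ over $\xi_i$. This is at most $1$, since $(y_i'-y_i)^2\le y_i'+y_i$. Markov's inequality gives the first claim with failure probability $\Pi e^{-x}$. Exchanging the two samples gives the second.

For (ii), the same steps give $\mathbb E\,e^{\theta\sup_\phi\pm(\hat\mu-\mu)}\le\Pi\exp(\theta^2\beta^2\sum_iw_i^2/2)$ for all $\theta>0$. Apply Markov's inequality and optimize $\theta$. □

On at most $2s$ points, $\mathcal H$ has at most $e^{d\Lambda}$ restrictions and $\mathcal G_k$ has at most $e^{kr\Lambda}$. Since $s\ge3$, we also have $\sum_{k\ge1}2e^{-kr\Lambda}\le3e^{-\Lambda}$. We use these facts below.

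### A.3 Proof of Lemma 5.1

*Proof.* Condition on $f$ and drop the index $i$. Let $\mu(A)=W[\ell_f\mathbf 1_A]$ and $\hat\mu(A)=\hat W[\ell_f\mathbf 1_A]$.

For $l\ge1$, consider the sets $A=G\setminus G'$ with $k(G)+k(G')=l$. They have at most $(l+1)e^{lr\Lambda}\le e^{2lr\Lambda}$ restrictions. Apply Lemma A.1(i) with unit weights and $x=3lr\Lambda$, divide by $\nu$, and take a union bound over $l$. With probability at least $1-3e^{-\Lambda}$, for all $l$ and all such $A$,

$$\mu(A)\le\tfrac43\hat\mu(A)+l\tau,\qquad\hat\mu(A)\le\tfrac43\mu(A)+l\tau.\tag{4}$$

The case $l=0$ is trivial. Assume (4) and fix $S\in\mathcal G_{\bar k}$. Let $k_0=k(S)$, $k_1=k(G_1)$ and $k_2=k(G_2)$. Put

$$a_0=\mu(S\setminus G_1),\qquad a_1=\mu(G_1\setminus S),\qquad a_2=\mu(G_2\setminus G_1),$$

and define $\hat a_0,\hat a_1,\hat a_2$ from $\hat\mu$ in the same way. Comparing each greedy choice with $S$ gives

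$$3q(G_1)\le3q(S)+\hat a_1-\hat a_0,\qquad3q(G_2)\le3q(S)+\hat a_2-\hat a_0 .$$

By (4),

$$\tfrac43\hat a_0\ge a_0-(k_0+k_1)\tau,\qquad\tfrac23\hat a_1\le a_1+(k_0+k_1)\tau,\qquad\tfrac23\hat a_2\le a_2+(k_1+k_2)\tau .$$

Therefore

$$\begin{aligned}2q(G_1)+2q(G_2)&\le4q(S)+\tfrac23(\hat a_1+\hat a_2)-\tfrac43\hat a_0\\&\le4q(S)+a_1+a_2-a_0+(2k_0+3k_1+k_2)\tau .\end{aligned}$$

Substitute $q=p+2\tau k$. The term $4\tau(k_1+k_2)$ on the left absorbs $(3k_1+k_2)\tau$, which leaves

$$a_0-a_1-a_2+2p(G_1)+2p(G_2)\le4p(S)+10\tau k_0 .$$

Finally, $W[\ell_{f^{G_1\cup G_2}}]-W[\ell_{f^S}]=\mu(S)-\mu(G_1\cup G_2)=a_0-a_1-a_2$. □

### A.4 Proof of Theorem 4.3

*Proof.* The right side of (2) is deterministic, and $\hat f$ does not depend on $(h,t,(S_j))$. It therefore suffices to prove (2) with probability $1-\delta$ for each fixed choice. Taking choices that approach the infimum of the right side then gives the simultaneous statement.

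Fix such a choice, and let $L$ be the largest integer with $2^{L+1}-1\le M_t/2$. Blocks $0,\dots,L$ contain only time stamps $j\ge t$. Hence

$$2^L>M_t/8,\qquad\nu_i\ge2^i\lambda/b_t\quad(i\le L).\tag{5}$$

**Step 1: Good events.** For each $k\ge1$, apply Lemma A.1(i) to the indicators of $\mathcal G_k$ on the labeled sample, with weights $n\alpha_j/n_j\le1$ and $x=2kr\Lambda$. Except with probability $3e^{-\Lambda}$, all $G\in\mathcal G_{\bar k}$ satisfy

$$K(G)\le p(G)\le2K(G)+3\eta\,k(G).\tag{6}$$

Next apply Lemma A.1(ii) to the functions $g_{h'}$ with $\beta=2$, $x=2d\Lambda$ and weights $\alpha_j/n_j$, whose squares sum to at most $1/n$. Except with probability $2e^{-\Lambda}$,

$$\sup_{h'\in\mathcal H}|(\hat K-K)[g_{h'}]|\le\zeta:=4\sqrt{d\Lambda/n}.\tag{7}$$

For each block $i$, condition on the labeled data, the older blocks and the first members of block $i$. This fixes all candidates considered at block $i$. The sets chosen by $\mathrm{Trim}_i(h',\cdot)$ depend on $h'$ only through its values on the $2^i$ first members. So the restriction of the trimmed classifier to any $2^{i+1}$ points is determined by the restriction of $h'$ to $3\cdot2^i\le2s$ points. Including $z^{\rm old}$, there are at most $e^{d\Lambda}+1$ such restrictions. By Lemma A.1(ii) with $x=2d\Lambda$, except with probability $4e^{-\Lambda}$,

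$$|\hat J_i(z)-J_i(z)|\le\sigma_i\quad\text{for every candidate }z\text{ scored at block }i.\tag{8}$$

Finally, apply Lemma 5.1 to $z_{i+1}$ at each block $i<L$, and to $(h,\hat K[g_h])$ at block $L$. These inputs are independent of the respective blocks. Since $I+1\le(s-1)/2$, the total failure probability is at most $(8+7(I+1))e^{-\Lambda}\le6se^{-\Lambda}=\delta$. Assume from now on that none of these events fails.

**Step 2: Selection.** By (8), a switch to $z^{\rm new}$ occurs only if $J_i(z^{\rm new})<J_i(z^{\rm old})$. In all cases, $\hat J_i(z_i)\le\hat J_i(z^{\rm new})+2\sigma_i$. Thus

$$J_i(z_i)\le J_i(\mathrm{Trim}_i(z_{i+1}))\quad(i<L),\qquad J_L(z_L)\le J_L(\mathrm{Trim}_L(h,\hat K[g_h]))+4\sigma_L.\tag{9}$$

**Step 3: Assigning transitions to blocks.** The transition from time $j$ to $j+1$ lies between positions $M_{j+1}/2$ and $M_{j+1}/2+1$ of the list. Define

$$A_i=\{j:\ 2^i\le M_{j+1}/2<2^{i+2}-1\}\quad(i<L),\qquad A_L=\{t,\dots,N\}.$$

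For $i<L$, the set $A_i$ is contained in $A_L$. It contains every transition between two time stamps that occur in blocks $i$ or $i+1$. Each $j$ belongs to at most three of $A_0,\dots,A_L$, and

$$j\in A_i\ \Longrightarrow\ 2^i>M_{j+1}/8.\tag{10}$$

Let $U_i=\bigcup_{j\in A_i}S_j\in\mathcal G_{\bar k}$, so that $U_L=S$. Let $\rho_j=D_j(S_j)-8K(S_j)$.

Suppose that $f^{U_i}\in\mathcal F$. For $j\in A_i$, the function $\ell_{f^{U_i}}$ vanishes on $S_j$, so $|(V_{j+1}-V_j)[\ell_{f^{U_i}}]|\le\rho_j$. Summing over the transitions between two time stamps, and then averaging over time stamps, gives

$$W_i[\ell_{f^{U_i}}]\le W_{i+1}[\ell_{f^{U_i}}]+\sum_{j\in A_i}\rho_j\le W_{i+1}[\ell_f]+\sum_{j\in A_i}\rho_j\quad(i<L).\tag{11}$$

The same argument gives

$$W_L[\ell_{h^S}]\le V_T[\ell_{h^S}]+\sum_{j\in A_L}\rho_j.\tag{12}$$

Each block trims by at most $2\bar k$ members of $\mathcal G$. Hence $\hat f$, $h^S$, and the classifier of $z_{i+1}$ trimmed on $U_i$ each use at most $2\bar k(I+1)$ members. They all lie in $\mathcal F$.

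**Step 4: Telescoping.** Put

$$E_i=\sum_{j\in A_i}\big(D_j(S_j)+(12\eta+10\tau_i)\,k(S_j)\big).$$

Apply Lemma 5.1 with the set $U_i$. Together with (6), (9), (11), (12) and the subadditivity of $K(\cdot)$ and $k(\cdot)$, it gives

$$J_i(z_i)\le J_{i+1}(z_{i+1})+E_i\quad(i<L),\qquad J_L(z_L)\le V_T[\ell_{h^S}]+\hat K[g_h]+4\sigma_L+E_L .$$

Every candidate $(f,v)$ satisfies $K[g_f]\le v+\zeta$. This holds initially by (7), and trimming preserves it by Lemma 4.2 and (6). Since $W_0=V_T$, Lemma 4.2 and (7) now give

$$\frac{\epsilon(\hat f)}\lambda\le J_0(z_0)+\zeta+\Gamma\le V_T[\ell_{h^S}]+K[g_h]+\Gamma+2\zeta+4\sigma_L+\sum_{i=0}^LE_i .$$

After multiplication by $\lambda$, the first two terms equal $B(h)-\mathbb P_X^{t_T}[\ell_h\mathbf 1_S]$. By (5), we have $4\lambda\sigma_L\le23b_t\sqrt{d\Lambda/M_t}$. By (5) and (10), we have $10\lambda\tau_i\le1200\,b_tr\Lambda/M_{j+1}$ for $j\in A_i$. Each $j$ is counted at most three times, and $\lambda\le1\le b_t$. This proves (2) with $c_0=4000$. □

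### A.5 Proof of Corollary 4.4

*Proof.* Let $t$ attain the minimum in $\mathcal E$. If $M_t>n$, replace $t$ by the largest $t'$ with $M_{t'}\ge n$. This can only shorten the sums, and the square-root term in $R$ is then $\sqrt{d\Lambda/n}$. In either case, $M_{j+1}\le n$ for all remaining $j$. Apply (2), drop its negative term, and use $B(h)\le\epsilon(h)+\lambda\Gamma$ and $b_t\le b_1$.

For (3), a window of $w=T-t+1$ tasks gives the value

$$\sqrt{\frac d{wm}}+\kappa(w-1)+\frac rm\sum_{a=1}^{w-1}\frac1a .$$

Take either $w=1$ or $w=\min\{T,\lceil(d/(m\kappa^2))^{1/3}\rceil\}$, where the latter means $w=T$ if $\kappa=0$. □

### A.6 Proof of Theorem 4.5

*Proof.* All shared examples have label $1$, so we may assume that classifiers output only $1$ and $u$. A problem is specified by the measures $K_j$ and $O_j$, with $\lambda_j=1/(1+O_j(\mathcal X))$. Its error is

$$\epsilon(f)=\lambda\big(K_T(f=u)+O_T(f=1)\big).$$

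Fix distinct points $x_i^\xi$ for $1\le i\le d$ and $\xi=\pm1$. For $\omega\in\{\pm1\}^d$, let

$$\mu_\theta^\omega(x_i^\xi)=\frac{1+\xi\omega_i\theta}{2d}.$$

Then $\|\mu^\omega_\theta-\mu^\omega_{\theta'}\|_1=|\theta-\theta'|$. If $|\theta|\le1/4$ and $\omega,\omega'$ differ in one coordinate, bounding KL by $\chi^2$ gives

$$\mathrm{KL}(\mu_\theta^\omega\|\mu_\theta^{\omega'})\le\frac{2(\theta/d)^2}{3/(8d)}\le\frac{6\theta^2}d.\tag{13}$$

Set $\hat\omega_i=1$ if $f(x_i^{+1})=u$, and $\hat\omega_i=-1$ otherwise. We use Assouad's argument [19] in the following form.

(∗) *Suppose that the priors do not depend on $\omega$, and that the data laws of neighboring $\omega$ have KL divergence at most $1/2$. If the excess error is always at least $(\beta/d)\,|\{i:\hat\omega_i\ne\omega_i\}|$, then its expectation is at least $\beta/4$ for some $\omega$.*

Indeed, by Pinsker's inequality neighboring laws are within total variation $1/2$. For uniform $\omega$, each coordinate is therefore wrong with probability at least $1/4$.

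**Source size and shift.** Let $\theta_0=\frac14\min\{1,\sqrt{d/n}\}$ and $\theta=\theta_0+\frac12\min\{1,\gamma\}$. Take $K_0=\mu^\omega_{-\theta_0}$, and for $j\ge1$ take $K_j=\mu^\omega_{-\theta}$ and $O_j=\mu^\omega_\theta$. Then $\lambda_j=1/2$ for $j\ge1$, $\Gamma\le\theta-\theta_0\le\gamma$, and $D_j(\emptyset)=0$.

The unlabeled data do not depend on $\omega$, and the source sample has KL divergence at most $6n\theta_0^2/d\le1/2$. The Bayes classifier rejects the $d$ points $x_i^{\omega_i}$ and belongs to $\mathcal H$. Each wrong decision costs $\theta/(2d)$. By (∗), the lower bound is $\theta/8$.

**Window and drift.** This construction follows the pattern of [2, 15]. Let

$$\Psi=\min\Big\{1,\ \min_t\Big(\sqrt{d/M_t}+\sum_{j=t}^N\kappa_j\Big)\Big\},\qquad\theta_j=\Big(\frac\Psi4-\sum_{l=j}^N\kappa_l\Big)_+ .$$

Take every $K_j$ equal to the uniform measure $\mu_0$, and $O_j=\mu^\omega_{\theta_j}$ for $j\ge1$. Then $\Gamma=0$ and $D_j(\emptyset)\le|\theta_{j+1}-\theta_j|\le\kappa_j$. The marginal at time $j$ is $\mu^\omega_{\theta_j/2}$.

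Let $t\ge1$ be the first index with $\theta_t>0$. Then $\sum_{j\ge t}\kappa_j<\Psi/4$, so $\sqrt{d/M_t}\ge3\Psi/4$. By (13), the total KL divergence is at most $6M_t(\Psi/8)^2/d\le1/6$. The Bayes classifier is the same as before, and each wrong decision costs $\theta_T/(4d)$. By (∗), the lower bound is $\theta_T/16=\Psi/64$.

**Arrivals.** Let $\Xi=\sum_{j=1}^Nk_jr/M_{j+1}$, which we may assume to be positive, and let $\theta=\min\{1,1/\Xi\}$. Let every $K_j$ be uniform on $[0,1]$, and let $O_1=0$. Obtain $O_{j+1}$ from $O_j$ by adding $k_jr$ atoms at independent uniform locations, each of mass $\theta/(2M_{j+1})$.

The new atoms form a set $S_j\in\mathcal G_{k_j}$ with $D_j(S_j)=0$, and $\Gamma=0$. Their total mass over all $j$ is $\min\{1,\Xi\}/2$, so all $\lambda_j\ge2/3$. There are at most $d$ atoms, so some $h\in\mathcal H$ has zero error.

An atom added at time $j+1$ is sampled with probability at most $M_{j+1}\cdot\theta/(2M_{j+1})\le1/2$. The mass $Z\le1/2$ of the unsampled atoms therefore has $\mathbb EZ\ge\min\{1,\Xi\}/4$.

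Condition on the data, on the mixture component that produced each example, and on the learner's randomness. The unsampled atoms are still uniformly distributed. If $\hat f$ outputs $1$ on a set of Lebesgue measure $a$, its conditional expected error is at least $\lambda(1-a+aZ)\ge\lambda Z$. So some choice of locations gives the lower bound $\min\{1,\Xi\}/6$.

**Combination.** The minimum over $t$ in $\mathcal E$ is at most $\min_t(\sqrt{d/M_t}+\sum_{j\ge t}\kappa_j)+\Xi$. The largest of the three lower bounds is thus at least $c_1\min\{1,\gamma+\mathcal E\}$. Our estimates of $\Gamma$ and $D_j$ hold uniformly over all classifiers, and hence for every $\bar k$. □

### A.7 Proof of Theorem 4.6

*Proof.* Let $\theta=\frac14\min\{1,\sqrt{d/m_T}\}$. In all three cases, $O_T=\mu_\theta^\omega$, no $K_j$ depends on $\omega$, and the newest batch is the only available data whose law depends on $\omega$. Even with labels, its KL divergence is at most $3m_T\theta^2/d\le1/2$ by (13). It remains to verify (∗) with $\beta=\theta/4$, which gives the bound $\theta/16$.

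(a) Take $K_j=\mu_0$ for all $j$ and $O_j=\mu_\theta^\omega$ for $j\ge1$. The target is stationary. As in A.6, the Bayes classifier is in $\mathcal H$ and each wrong decision costs $\theta/(4d)$.

(b) Take every $K_j$ uniform on $[0,1]$, and $O_j=0$ for $j\le N$. The set $S=\{x_i^\xi\}$ belongs to $\mathcal G$ and has $D_N(S)=0$. The best hypothesis rejects the $d$ heavy points $x_i^{\omega_i}$. Suppose that $h\in\mathcal H$ misses $a$ heavy points and rejects $a'$ light ones. Then $a'\le a$, and the excess error of $h$ is

$$\frac{a(1+\theta)-a'(1-\theta)}{4d}\ge\frac{\theta(a+a')}{4d}\ge\frac\theta{4d}\,|\{i:\hat\omega_i\ne\omega_i\}| .$$

(c) Let $\mathcal X$ consist of two copies, $X$ and $X'$, of the points $x_i^\xi$. Let $\mathcal H$ consist of the classifiers that reject at most $d$ points of $X$ and the corresponding points of $X'$. Let $\mathcal G=\{\emptyset,X'\}$. Take $K_0$ uniform on $X$ and $K_j$ uniform on $X'$ for $j\ge1$. Take $O_j=0$ for $j\le N$, and place $O_T=\mu_\theta^\omega$ on $X'$.

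Every hypothesis treats the two copies alike, so $(K_T-K_0)[g_h]=0$ for all $h\in\mathcal H$. Also $D_j(\emptyset)=0$ for $j<N$, and $D_N(X')=0$. On $X'$ the newest task is the one in (a), so each wrong decision again costs $\theta/(4d)$. □
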